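# The Price of a Small Gate: An Exact Law of Robustness for Conditional Channel Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional channel gating uses a small module to choose, for each input, which filters of a large backbone to run. We determine how much this can save when the model must fit the sample of a new task robustly. Take $n$ random points on the sphere in $\mathbb R^d$, let the smaller class have $k$ points, and require correct predictions within angle $\theta$ of every point. To first order, a model whose gates emit $H$ nats must read
$$k\,(d\ln\sec\theta-H)_+$$
nats of task-specific parameters on almost every input. This holds for every architecture, backbone size and meta-initialization, and the bound is attained. The optimum without gates is $kd\ln\sec2\theta$. Hence a very small gate saves a factor of four at small radii, whereas a gate that emits slightly more than $d\ln\sec\theta$ nats removes the dependence on the sample size. For channel gated networks, with the gate's own cost included, we obtain a transition that is tight up to logarithmic factors. Below a critical gate width, gating is no cheaper than a static network. Above it, the optimal cost is the square root of the static cost, and one gradient step from a task-independent initialization attains it. The exact lower bounds come from the Blaschke–Santaló inequality.

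## 1. Introduction

Conditional computation aims to make a network's capacity grow faster than its cost per input [1]. In channel gating [2, 3], each layer has a module that inspects the incoming features and switches off some output channels. This module runs on every input, so it is kept small. MetaGater, proposed by Lin, Yang, He, Fan and Zhang [4], uses gates with 16 hidden units. It meta-learns the gates and the backbone together, and adapts each to a new task by one gradient step.

The analysis in [4] concerns convergence to a stationary point. It leaves open two questions on which the design depends. 1) *How much can a small gate save over a static model?* A sufficiently large meta-learned backbone might compensate for a weak gate. 2) *Can the best saving be reached by fast adaptation?*

We answer both for the problem of fitting a sample robustly, which is the setting of the law of robustness of Bubeck and Sellke [5]. That law bounds the *total* number of parameters. It allows a gated model to store many parameters and touch very few of them on each input. We show that this is possible precisely when the gates convey enough information about the input.

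Write $I(\theta)=d\ln\sec\theta$, which is about $d\theta^2/2$ for small $\theta$. Our contributions are as follows.

(1) We prove a law of robustness for conditional computation. If a robust model reads $P(z)$ nats of task-specific parameters on input $z$, and its gates emit $H(z)$ nats, then
$$P(z)/k+H(z)\ge(1-o(1))\,I(\theta)$$
for all but a vanishing fraction of inputs. A version with weaker constants holds for every isoperimetric input distribution.

(2) We show that this line is the exact trade-off, and that the exact static optimum is $kI(2\theta)$. A gate of negligible size gains the factor $I(2\theta)/I(\theta)$, which tends to four as $\theta\to0$. Each further gate bit saves one bit per minority example.

(3) For channel gated networks and random labels, we determine the optimal inference cost up to logarithmic factors. It is $nI(\theta)$ when the gates have somewhat fewer than $I(\theta)$ hidden units in total, and $\sqrt{nI(\theta)}$ when they have somewhat more. The second bound is achieved by a single gradient step on one backbone layer.

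## 2. Related Work

**Channel gating and conditional computation.** The evidence for channel gating is mostly empirical [2, 3, 4], and a recent study of object detectors found that static masks outperformed input-dependent ones [6]. On the theoretical side, Baykal et al. [7] approximate Lipschitz functions with networks routed by hashing. Jelassi et al. [8] show that mixtures of experts can memorize random data with a number of active parameters that grows as the square root of the sample size. They impose no robustness requirement. Theorem 3 identifies the gate width at which a square-root saving survives that requirement.

**Robust memorization.** Bubeck, Li and Nagaraj [9] conjectured that smooth interpolation requires overparameterization. Bubeck and Sellke [5] proved this for general parametrized classes with polynomially bounded weights. Bounds on the width and parameter count of robustly memorizing ReLU networks appear in [10, 11]. These results measure the whole network and do not determine leading constants. To our knowledge, even the static formula in Theorem 2 is new.

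**Data structures and convex geometry.** Our general model is the asymmetric communication model of Miltersen, Nisan, Safra and Wigderson [12]. Finding a large set of inputs with a common transcript, and expanding it by isoperimetry, is an established method for nearest neighbor lower bounds; see Liu [13] and Panigrahy, Talwar and Wieder [14]. Proposition 1 combines that method with the union bound of [5].

Isoperimetry alone does not give the correct trade-off. We also use the principle that the Blaschke–Santaló inequality improves concentration under a centering condition, as in Fathi [15] and Fradelizi et al. [16]. Here the centering comes from the random sample. Our constructions draw on spherical filters [17], compressed signatures for similarity queries [18], the $n$-tuple classifier [19] and sparse associative memories [20].

## 3. Methodology

We first define the problem. We then describe a conditional model that attains the exact optimum, followed by an efficient channel gated network.

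### 3.1 Problem formulation

**Task.** Let $S$ be the unit sphere in $\mathbb R^d$, with uniform probability measure $\sigma$. A task consists of independent points $x_1,\dots,x_n\sim\sigma$ and labels $y_i\in\{\pm1\}$. Unless stated otherwise, the labels may depend arbitrarily on the points.

The *cap* of $x$ is $\{z\in S:\angle(z,x)\le\theta\}$. A classifier *fits the task robustly* if it equals $y_i$ on the cap of $x_i$ for every $i$. Our lower bounds need less. We call a classifier *$(k,\theta)$-robust* if, for each $y\in\{\pm1\}$, it equals $y$ on the caps of at least $k$ sample points. Throughout,
$$I(\alpha)=d\ln\sec\alpha,\qquad I=I(\theta),\qquad L=\ln(nd),\qquad \Delta=\frac dk+\ln\frac{en}k .$$
For $\theta\le\pi/4$ we have $d\theta^2/2\le I\le d\theta^2$.

**Conditional models.** A *conditional model* is a finite binary tree, fixed before the task is drawn. Each leaf carries a label, and each internal vertex is of one of two kinds.

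- A *gate vertex* branches according to a fixed measurable function $S\to\{0,1\}$ of the input.
- A *parameter vertex* branches according to a task-specific bit.

An assignment $w$ of bits to the parameter vertices defines a classifier $f_w$. Let $H(z)$ and $P(z)$ be $\ln2$ times the numbers of gate vertices and parameter vertices on the path of $z$.

Thus $H$ measures the information used to decide which parameters to fetch, and $P$ measures the parameters fetched. Storage is unlimited. All computation on the input and on parameters already read is free, and announcing the prediction costs one gate bit. Anything learned from earlier tasks may be built into the tree at no cost.

A *static model* of size $P$ is a list of at most $e^P$ classifiers, fixed before the task is drawn.

**Channel gated networks.** Following [4], a layer may have a gating module that controls some of its channels. The module applies $R_j$ ReLU units to the layer's input. It then applies one affine threshold to these units for each controlled channel. A channel that is switched off outputs zero and is not evaluated. The *gate width* is $R=\sum_jR_j$.

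Backbone units use the ReLU, identity or step activation, and the prediction is the sign of a linear output. We fix a constant $C_0\ge4$ and allow at most $(nd)^{C_0}$ units. Parameters come from a fixed set of at most $(nd)^{C_0}$ reals that includes the integers of absolute value at most $(nd)^3$.

The *cost* on an input is the number of evaluated units, plus the number of nonzero weights that enter them from input coordinates or evaluated units. All units of the gating modules are evaluated on every input.

### 3.2 A conditional model with optimal reading cost

For $0\le\alpha<\pi/2$, fix a measurable quantizer $\phi_\alpha:S\to S$ with $\langle\phi_\alpha(z),z\rangle\ge\sin\alpha$ and at most $\exp(I(\alpha)+O(\ln d))$ values (Lemma 4).

Take a small constant $\varepsilon>0$, and set $\delta=\varepsilon\theta$ and $M=\lceil12/\varepsilon^2\rceil$. For angles $\alpha,\beta$ and fixed rotations $O_1,\dots,O_n$, give each point a *coarse code* and a *fine code*:
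$$v_i=O_i\phi_\alpha(O_i^\top x_i),\qquad \bar v_i=\phi_{2\theta+2\delta}(x_i).$$
Call $i$ *exceptional* for $u\in S$ if $|\langle u,x_i\rangle|>\delta$ or $|\langle u,v_i\rangle|>\delta$.

**Algorithm 1** (prediction on input $z$).

1. The gate emits $u=\phi_\beta(z)$.
2. Read the minority label, and read $(i,\bar v_i)$ for the minority indices that are exceptional for $u$.
3. Read $(i,v_i)$ for all $k$ minority indices.
4. The gate emits the minority indices with $|\langle v_i,z\rangle|>\delta$.
5. Read their fine codes.
6. Output the minority label if and only if some fine code that was read satisfies $\angle(z,\bar v_i)\le\pi/2-\theta-2\delta$.

The lists in steps 2 and 4 are truncated or padded to length $M$. The *short version* of the algorithm omits steps 3–5.

To hide a minority point from this procedure, a perturbation must do two things. It must move the input to a route $u$ that is unrelated to the point, and it must erase the correlation with the point's coarse code. These moves are nearly orthogonal, so their costs add.

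### 3.3 Fast adaptation of a channel gated network

Split the first $D=2m\ell$ input coordinates into $m$ *row blocks* and $m$ *column blocks*, each of length $\ell$. Let $p(z)\in\{0,1\}^{m2^\ell}$ indicate the sign pattern of $z$ on each row block. Define $q(z)$ in the same way for the column blocks. Both vectors have exactly $m$ ones. The network computes
$$F_W(z)=p(z)^\top Wq(z).$$

Its first layer computes the $D$ sign bits. Its second layer copies the column bits and has one gated channel, of constant value one, for each entry of $p$. Its third layer has linear channels $W^\top p$, gated by $q$, and the output is their sum. Each pattern indicator is an affine threshold of $\ell$ bits. The hidden units of the gates therefore only have to copy the bits, and $R=D$.

The gates do not depend on the task. Starting from $W=0$, one gradient step of unit size in $W$ on the loss $\frac12\sum_i(F_W(x_i)-y_i)^2$ gives
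$$W=\sum_{i=1}^n y_i\,p(x_i)q(x_i)^\top. \tag{1}$$

## 4. Theoretical Analysis

Consider the set $Z$ of inputs that follow one path through the tree. They all receive the same label, so every robust point of the other label must be far from $Z$. The main lemma bounds the probability of this event.

**Lemma 1.** *Let $Z\subseteq S$ have measure $e^{-A}>0$, let $0<\rho<1$, and put*
$$K=\{x\in S:\langle x,z\rangle\le\rho\ \text{ for all }z\in Z\}.$$
*Then, for independent $x_1,\dots,x_k\sim\sigma$,*
$$\Pr\Big[x_1,\dots,x_k\in K,\ \Big\|\sum_i x_i\Big\|\le6k\sqrt{\Delta/d}\Big]\le\exp\Big(-k\Big[d\ln\frac1\rho-A-\frac9\rho\sqrt{A\Delta}\Big]\Big).$$

At small angles, isoperimetry gives only the exponent $(\sqrt I-\sqrt A)^2$ per point, where Lemma 1 gives about $I-A$. The isoperimetric extremizers are opposite caps. A random sample cannot exploit them, because all its large subsets have mean close to zero.

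**Theorem 1.** *Let $0<\theta\le\pi/4$ and $1\le k\le n/2$, and fix any conditional model. With probability at least $1-2e^{-k}$, the following holds for every $w$ such that $f_w$ is $(k,\theta)$-robust and for every $s>0$. Outside a set of inputs of measure at most $e^{-s}$,*
$$\frac{P(z)}k+H(z)\ \ge\ I-s-16\sqrt{I\Delta}.$$

To compare this with [5], suppose that $f_w$ is the sign of a Lipschitz score $F$. Suppose also that $F\ge1/2$ on $k$ sample points and $F\le-1/2$ on $k$ others. Taking $\theta=1/(3\,\mathrm{Lip}(F))$ and $s=1$ gives
$$\mathrm{Lip}(F)=\Omega\Big(\sqrt{\frac{d}{P/k+H+\Delta}}\Big),$$
where $P$ and $H$ are the largest values of $P(z)$ and $H(z)$. For balanced labels and $n\ge d$, the right side has order $\min\{\sqrt{nd/P},\sqrt{d/H}\}$. The first term is the bound of Bubeck and Sellke, with the total size of the model replaced by the amount read on a single input.

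We turn to tightness, in the following asymptotic regime.

**Assumption 1.** *We have $k\le n/2$ and $\theta\le\theta_0$ for a constant $\theta_0<\pi/4$. Moreover, $I/L\to\infty$ and $kI/d\to\infty$.*

The radius may be constant or may tend to zero. For balanced random labels, the last condition excludes samples that a linear classifier can already fit robustly. The assumption implies $k\to\infty$ and $\Delta=o(I)$.

The next lemma makes precise the additivity behind Algorithm 1.

**Lemma 2.** *Let $\theta\le\pi/4$, $0\le\delta\le\theta/2$ and $\alpha,\beta\in[0,\pi/2)$. Suppose that $u,v,x,z\in S$ satisfy $\angle(x,z)\le\theta$, $\langle v,x\rangle\ge\sin\alpha$ and $\langle u,z\rangle\ge\sin\beta$. If $|\langle u,x\rangle|$, $|\langle u,v\rangle|$ and $|\langle v,z\rangle|$ are all at most $\delta$, then*
$$\cos\theta\le\cos\alpha\cos\beta+10\delta\theta .$$

Call a model *successful* if, with probability at least $1/2$, it can robustly fit every labeling whose smaller class has $k$ points. Let $P^*(H)$ be the least $P$ for which some successful conditional model has at most $H$ gate nats and $P$ parameter nats on every path. Let $P^*_{\rm st}$ be the least size of a successful static model.

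**Theorem 2.** *Under Assumption 1,*
$$P^*_{\rm st}=(1+o(1))\,k\,I(2\theta),$$
*and, for every constant $\eta>0$,*
$$P^*(\eta I)=\begin{cases}(1-\eta+o(1))\,kI,&\eta\le1,\\[2pt] O(I),&\eta>1.\end{cases}$$

The exact construction uses exponentially large codebooks. Our last theorem shows that the same threshold governs polynomial-size networks, with all of their computation counted. Let $T^*(R)$ be the least worst-case cost of a channel gated network of gate width at most $R$ that fits the task robustly. The notation $\widetilde\Theta$ hides powers of $L$.

**Theorem 3.** *Let the labels be independent uniform signs. Suppose that Assumption 1 holds with $k=\lfloor n/3\rfloor$, and that $I\le\min\{n^{1/3},d/L^8\}$. There are constants $c,C>0$ such that, with probability tending to one,*
$$T^*(R)=\begin{cases}\widetilde\Theta(nI),&0\le R\le cI/L,\\[2pt] \widetilde\Theta(\sqrt{nI}),&R\ge CIL^7.\end{cases}$$
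*In the first case, a network without gates attains the bound, and the lower bound holds on all but an $e^{-I/4}$ fraction of inputs. In the second case, the one-step rule (1) attains it.*

For example, take $n=d^2$ and $\theta=d^{-1/4}$. With boundedly many 16-unit gates the optimal cost is $\widetilde\Theta(d^{5/2})$, the same as with no gates. With gate width $\widetilde O(\sqrt d)$ it falls to $\widetilde\Theta(d^{5/4})$.

Finally, the sphere is needed only for the exact constants in the lower bound. Let $\mu$ be a Borel probability measure on a metric space such that
$$\mu(|F-\mathbb E_\mu F|\ge t)\le2e^{-t^2/2}\quad\text{for all 1-Lipschitz }F\text{ and all }t\ge0.$$
Up to scaling, this is the isoperimetry condition of [5]. Draw the sample from $\mu$, and replace caps by balls of radius $r$.

**Proposition 1.** *Fix any conditional model. With probability at least $1-e^{-k}$, every $(k,r)$-robust $f_w$ satisfies, for every $s>0$ and outside a set of $\mu$-measure at most $e^{-s}$,*
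$$\sqrt{\frac{P(z)+H(z)}k+\ln\frac{2e^2n}k}+\sqrt{H(z)+s+\ln2}\ \ge\ \frac r{\sqrt2}.$$

## 5. Conclusion

For robust fitting of high-dimensional data, the value of conditional computation is governed by the information emitted by the gates, with a threshold at $d\ln\sec\theta$ nats. Gates that stay a constant factor below it save only a constant factor in parameters read, whatever the backbone or meta-initialization. Gates moderately above it allow channel gated networks a quadratic saving, which one-step adaptation achieves.

These results concern robust fitting with finite-precision parameters. They do not address test error, and they do not rule out gains from small gates on clustered or low-dimensional data. We have not closed the logarithmic gaps in Theorem 3.

# Appendix

## A. Auxiliary Lemmas

Let $B$ be the unit ball, and let $|\cdot|$ denote volume. We use the standard bound $\mathbb E e^{\langle\lambda,x\rangle}\le e^{\|\lambda\|^2/(2d)}$ for $x$ uniform on $S$ or on $B$. It implies $\Pr[|\langle u,x\rangle|>t]\le2e^{-dt^2/2}$ for $u\in S$.

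**Lemma 3** (Blaschke–Santaló [21]). *If a convex body $Q$ has its centroid at the origin, then $|Q||Q^\circ|\le|B|^2$, where $Q^\circ$ is the polar body. Equivalently, its support function satisfies $\int_S h_Q^{-d}\,d\sigma\le|B|/|Q|$.*

**Lemma 4** ([22]). *For $d\ge4$ and any acute angle, $S$ has a covering by caps of that angular radius in which no point is covered more than $400d\ln d$ times. Consequently, the quantizers of Section 3.2 exist.*

For the consequence, note that a cap of radius $\pi/2-\alpha$ has at least the area of its base disc. Its measure is therefore at least $\cos^{d-1}\alpha/(2d)$, and the covering has at most $800d^2\ln d\cdot e^{I(\alpha)}$ caps. For $\alpha=0$, two antipodal points suffice.

**Lemma 5.** *Let $\mathcal G$ be the event that $\|\sum_{i\in U}x_i\|\le6k\sqrt{\Delta/d}$ for all $U\subseteq[n]$ of size $k$. Then $\Pr[\mathcal G]\ge1-e^{-k}$.*

*Proof.* Take a $1/2$-net of $S$ with at most $5^d$ points. If $\mathcal G$ fails, some net point has inner product greater than $3k\sqrt{\Delta/d}$ with one of the sums. This has probability at most $\binom nk5^de^{-9k\Delta/2}$. Since $k\Delta=d+k\ln(en/k)$, that is at most $e^{-k}$. ∎

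## B. Proof of Lemma 1

Let $Q$ be the closed convex hull of $Z\cup\{0\}$, and let $\xi$ be its centroid. The body $Q$ contains the cone over $Z$, so $|Q|\ge e^{-A}|B|$. Since $Q\subseteq B$, Jensen's inequality gives
$$e^{d\|\xi\|^2}\le\frac1{|Q|}\int_Qe^{d\langle\xi,x\rangle}dx\le e^{A+d\|\xi\|^2/2}.$$
Hence $\|\xi\|\le\sqrt{2A/d}$.

For $x\in K$ we have $h_Q(x)\le\rho$, and therefore
$$0<h_{Q-\xi}(x)\le\rho-\langle\xi,x\rangle\le\rho\,e^{-\langle\xi,x\rangle/\rho}.$$
Applying Lemma 3 to $Q-\xi$ yields
$$\int_Ke^{d\langle\xi,x\rangle/\rho}\,d\sigma(x)\le\rho^d\int_Sh_{Q-\xi}^{-d}\,d\sigma\le\rho^de^A. \tag{2}$$

On the event in the lemma,
$$\frac d\rho\sum_i\langle\xi,x_i\rangle\ge-\frac d\rho\sqrt{\frac{2A}d}\cdot6k\sqrt{\frac\Delta d}\ge-\frac{9k}\rho\sqrt{A\Delta}.$$
By (2) and independence, the variable $\prod_i\mathbf 1_K(x_i)e^{d\langle\xi,x_i\rangle/\rho}$ has expectation at most $(\rho^de^A)^k$. Markov's inequality finishes the proof. ∎

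## C. Proofs of Theorem 1 and Proposition 1

For a leaf $\tau$, let $P_\tau$ and $H_\tau$ be the parameter and gate nats on its path. Let $Z_\tau$ be the set of inputs that agree with all gate decisions on this path, and put $A_\tau=-\ln\sigma(Z_\tau)$. None of these depends on the sample or on $w$. Kraft's inequality gives
$$\sum_\tau e^{-P_\tau-H_\tau}\le1. \tag{3}$$

Once $w$ is fixed, the sets $Z_\tau$ of the leaves consistent with $w$ partition $S$. Contracting the parameter vertices shows that these leaves satisfy $\sum e^{-H_\tau}\le1$. It follows that
$$\sigma\{z:\text{the leaf of }z\text{ has }A_\tau>H_\tau+s\}\le e^{-s}. \tag{4}$$

*Proof of Theorem 1.* Let $K_\tau$ be the set in Lemma 1 for $Z_\tau$ and $\rho=\cos\theta$. Note that $9/\rho<13$. Call a leaf *cheap* if $A_\tau<\infty$ and
$$P_\tau+H_\tau<k\big[I-A_\tau-13\sqrt{A_\tau\Delta}-2\Delta\big].$$
For a cheap leaf, Lemma 1 bounds the probability that $\mathcal G$ holds and $K_\tau$ contains $k$ sample points by
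$$\binom nke^{-P_\tau-H_\tau-2k\Delta}\le e^{-P_\tau-H_\tau-k}.$$
By (3) and Lemma 5, with probability at least $1-2e^{-k}$ no cheap leaf has $k$ sample points in $K_\tau$. Assume this event.

Let $f_w$ be $(k,\theta)$-robust, and let $z$ lie outside the set in (4). Let $\tau$ be the leaf of $z$, with label $y$. Then $f_w=y$ on all of $Z_\tau$. There are $k$ sample points whose caps are labeled $-y$. These caps miss $Z_\tau$, so the points lie in $K_\tau$. Hence $\tau$ is not cheap.

We may assume that $H_\tau+s\le I$ and $\Delta\le I$, since the claim is otherwise trivial. Then $A_\tau\le H_\tau+s\le I$ and $H_\tau\le I\le d\le k\Delta$. Therefore
$$P_\tau/k\ge I-H_\tau-s-13\sqrt{I\Delta}-3\Delta\ge I-H_\tau-s-16\sqrt{I\Delta}.\qquad∎$$

*Proof of Proposition 1.* Define $A_\tau$ using $\mu$, and suppose that it is finite. The function $F=\mathrm{dist}(\cdot,Z_\tau)$ vanishes on a set of measure at least $e^{-A_\tau}$. Concentration therefore gives $\mathbb E_\mu F\le\sqrt{2(A_\tau+\ln2)}$, and then
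$$\mu(F\ge r)\le2e^{-t_\tau^2/2},\qquad t_\tau=\big(r-\sqrt{2(A_\tau+\ln2)}\big)_+ .$$
Call $\tau$ cheap if $P_\tau+H_\tau<k[t_\tau^2/2-\ln(2e^2n/k)]$. For such a leaf, the probability that $k$ sample points have $F\ge r$ is at most $e^{-P_\tau-H_\tau-k}$.

By (3) and (4), with probability at least $1-e^{-k}$ the following holds for every robust $f_w$. Outside a set of measure $e^{-s}$, the leaf reached is not cheap and has $A_\tau\le H_\tau+s$. Rearranging gives the claim. ∎

## D. Proof of Lemma 2

Put $a=\langle v,x\rangle$, $b=\langle u,z\rangle$, $a'=\langle v,z\rangle$, $b'=\langle u,x\rangle$ and $g=\langle u,v\rangle$. Since $\|x-z\|\le\theta$, both $a$ and $b$ are at most $\delta+\theta\le2\theta$.

Let $\Pi$ be the orthogonal projection onto the span of $u$ and $v$. Inverting their Gram matrix, and using $|g|\le\delta<1/2$, gives
$$\langle\Pi x,\Pi z\rangle=\frac{aa'+bb'-g(ab+a'b')}{1-g^2}\le\frac43\cdot7\delta\theta\le10\delta\theta .$$
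Moreover, $\|x-\Pi x\|\le\sqrt{1-a^2}\le\cos\alpha$, and likewise $\|z-\Pi z\|\le\cos\beta$. Thus
$$\cos\theta\le\langle x,z\rangle\le\cos\alpha\cos\beta+10\delta\theta.\qquad∎$$

## E. Proof of Theorem 2

**Conditional lower bound.** Theorem 1 with $s=1$ gives $P^*(\eta I)\ge(1-\eta-o(1))kI$, because $\Delta=o(I)$ and $k\to\infty$.

**Static lower bound.** Put $\rho=\cos2\theta$ and $I_2=I(2\theta)$. For a fixed classifier, let $X_\pm$ be the closure of the set of points on whose caps it equals $\pm1$. Caps with opposite labels are disjoint, so $\langle x,x'\rangle\le\rho$ for $x\in X_+$ and $x'\in X_-$. Write $\sigma(X_+)=e^{-A}$.

Fix disjoint index sets $U,U'$ of size $k$. We claim that
$$\Pr\big[\mathcal G,\ x_i\in X_+\ (i\in U),\ x_i\in X_-\ (i\in U')\big]\le\exp\big(-k[I_2-9\sqrt{I_2\Delta}/\rho]\big).$$
The condition on $U$ has probability $e^{-kA}$, which suffices if $A\ge I_2$. Otherwise, multiply this probability by the bound of Lemma 1 for the independent points indexed by $U'$, with $Z=X_+$.

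There are at most $e^{P+2k\Delta}$ choices of the classifier and the index sets. If $P\le k[I_2-9\sqrt{I_2\Delta}/\rho-3\Delta]$, the list therefore contains a $(k,\theta)$-robust classifier with probability at most $2e^{-k}$. Since $\rho\ge\cos2\theta_0$, this gives $P^*_{\rm st}\ge(1-o(1))kI_2$.

**Properties of the codes.** For the upper bounds, fix $\varepsilon$ sufficiently small in terms of $\theta_0$ and $\eta$. Since $I'(\alpha)=d\tan\alpha$, we have
$$I(\theta+2\delta)=(1+O(\varepsilon))I,\qquad I(2\theta+2\delta)=(1+O(\varepsilon))I_2=O(I).$$
Take any $\alpha\in[0,\pi/2)$ and $\beta\le\theta+2\delta$. Choose the $O_i$ independently from Haar measure. Then $O_i^\top x_i$ is independent of $O_i$, so $v_i$ is uniform on $S$. The triples $(x_i,v_i,\bar v_i)$ are independent. With probability $1-o(1)$, the following two properties hold.

(i) For all $i\ne j$, each of $|\langle\bar v_i,x_j\rangle|$, $|\langle v_i,x_j\rangle|$ and $|\langle v_i,v_j\rangle|$ is at most $\varepsilon\delta/8$.

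(ii) Every value $u$ of $\phi_\beta$ has at most $M$ exceptional indices.

Property (i) fails with probability at most $6n^2e^{-\varepsilon^4I/128}=o(1)$. For (ii), there are at most $e^{2I}$ values of $u$. Each violates (ii) with probability at most $(4ne^{-\varepsilon^2I/2})^M$, which is at most $e^{-3I}$ once $I/L$ is large.

Neither property involves the labels. By averaging, we can fix rotations for which both hold with probability $1-o(1)$ over the sample. Assume both, and let $z$ lie in the cap of $x_j$.

First, *$z$ passes the test of step 6 for $\bar v_i$ if and only if $i=j$.* Indeed, $\angle(x_j,\bar v_j)\le\pi/2-2\theta-2\delta$, whereas (i) gives $\angle(x_j,\bar v_i)\ge\pi/2-\delta$ for $i\ne j$. Both directions follow from the triangle inequality.

Second, *the list in step 4 is not truncated.* Suppose that $t\ge1$ indices $i\ne j$ have $|\langle v_i,z\rangle|>\delta$. By (i), they have $|\langle v_i,z-x_j\rangle|\ge\delta/2$. Summing with suitable signs gives
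$$t\delta/2\le\theta\,\Big\|\sum\pm v_i\Big\|\le\theta\sqrt{t+t^2\varepsilon^2/8}.$$
Hence $t\le8/\varepsilon^2$, and $t+1\le M$.

In particular, step 6 is correct on every majority cap. On the cap of a minority point $x_j$, it is correct provided that $\bar v_j$ has been read.

**Static upper bound.** Store the minority label and all $k$ minority fine codes, and apply step 6. The size is $(1+O(\varepsilon))kI_2+O(kL)$. Now let $\varepsilon\to0$.

**Upper bound for $\eta\le1$.** Choose $\beta$ and $\alpha$ so that
$$I(\beta)=(1-\varepsilon)\eta I,\qquad\cos\alpha\cos\beta=\cos\theta-11\delta\theta .$$
This is possible because $\beta<\theta$, and it gives $I(\alpha)=(1-\eta+O(\varepsilon))I$.

Let $z$ lie in the cap of a minority point $x_j$. If $j$ is exceptional for $u$, then $\bar v_j$ is read in step 2, by (ii). Otherwise, Lemma 2 forces $|\langle v_j,z\rangle|>\delta$, and $\bar v_j$ is read in step 5. So Algorithm 1 fits the task robustly. On every path, and for all large $I/L$,
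$$H\le I(\beta)+O(ML)\le\eta I,$$
$$P\le k\big(I(\alpha)+O(L)\big)+O(MI)=(1-\eta+O(\varepsilon)+o(1))\,kI .$$
Again let $\varepsilon\to0$.

**Upper bound for $\eta>1$.** Use the short version with $\alpha=0$ and $\beta=\theta+2\delta$. If $z$ lies in the cap of $x_j$, then $\angle(u,x_j)\le\pi/2-2\delta$, so $\langle u,x_j\rangle\ge\sin2\delta>\delta$. Thus $j$ is exceptional, and $\bar v_j$ is read whenever $j$ is a minority index. For small $\varepsilon$ we have $H\le(1+O(\varepsilon)+o(1))I\le\eta I$ and $P=O(MI)=O(I)$. ∎

## F. Proof of Theorem 3

With probability $1-o(1)$, both classes have at least $k=\lfloor n/3\rfloor$ points. Any robust fit is then $(k,\theta)$-robust.

**Lower bound for narrow gates.** We describe one conditional model that simulates all admissible networks. It processes the layers in order, in three steps per layer.

1. Parameter vertices supply the layout of the layer, the biases of its gate, and the gate's nonzero weights from input coordinates or evaluated units.
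2. Gate vertices name the resulting mask, which is determined by $z$ and the bits already read.
3. Parameter vertices supply the activations and biases of the active channels, and their nonzero weights from input coordinates or evaluated units.

In step 2, a gate with $c_j$ outputs applies $c_j$ known affine thresholds to a vector in $\mathbb R^{R_j}$. It can therefore produce at most $\sum_{i\le R_j}\binom{c_j}i\le(c_j+1)^{R_j}$ masks, and $O(R_jL)$ bits suffice to name one. Each unit or weight in steps 1 and 3 takes $O(L)$ bits. Writing $T(z)$ for the cost on $z$, we obtain
$$H(z)=O(1+RL),\qquad P(z)=O(T(z)L).$$
If $R\le cI/L$ for a small constant $c$, then $H(z)\le I/2$. Theorem 1 with $s=I/4$ gives $T(z)=\Omega(nI/L)$ outside a set of measure $e^{-I/4}$.

**Lower bound for arbitrary gates.** Suppose that the cost is at most $T$ on every input. Each gated channel has a gate output that is always evaluated, so the network has at most $2T$ units.

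A unit that is evaluated on some input has at most $T$ nonzero weights from input coordinates, and at most $2T$ from other units. The parameters of all remaining units can be set to zero without changing the classifier. These networks therefore form a static model of size $O(T^2L)$. The static lower bound in Appendix E gives $T=\Omega(\sqrt{nI/L})$ with probability $1-o(1)$.

**Robustness of the one-step rule.** Put $m=\lceil IL^6\rceil$. Let $\ell$ be the least integer with
$$2^\ell\ge\max\{m,\,C_1\sqrt{n/m}\},$$
where $C_1$ is a large absolute constant. Then $\ell=O(L)$, and $D=2m\ell=O(IL^7)\le d$ for large $d$.

Write $x_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian, and put $\nu=L^{-9/4}$. By Chernoff bounds, with probability $1-o(1)$ every $i$ has two properties: $\|g_i\|^2\le2d$, and at most $2\nu D$ of the first $D$ coordinates of $g_i$ lie in $[-\nu,\nu]$.

For $z$ in the cap of $x_i$, the vector $\|g_i\|z-g_i$ then has squared norm at most $2d\theta^2\le4I$. The first $D$ sign bits of $z$ thus differ from those of $x_i$ in at most
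$$t=2\nu D+4I/\nu^2=O(mL^{-5/4})$$
positions. There are at most $(D+1)^t=e^{o(m)}$ sets of positions of this size.

Fix $i$ and one such set, and condition on $(x_i,y_i)$ only. This fixes the sign bits of $z$. Let $N_j$ and $N_j'$ count the row blocks and column blocks on which these bits agree with those of $x_j$. By (1),
$$y_iF_W(z)=N_iN_i'+\sum_{j\ne i}y_iy_jN_jN_j',\qquad N_iN_i'\ge(m-t)^2\ge m^2/2 .$$
For $j\ne i$, the variables $N_j,N_j'$ are independent $\mathrm{Bin}(m,2^{-\ell})$, and the $y_iy_j$ are independent uniform signs.

Since $m2^{-\ell}\le1$, there is an absolute constant $C_2$ such that
$$\mathbb E[N_j^2e^{N_j}]\le\sum_{a\ge1}\frac{a^2e^a(m2^{-\ell})^a}{a!}\le C_2\,m2^{-\ell}.$$
We also have $2N_jN_j'/m\le N_j+N_j'$, and $\cosh a\le1+a^2e^{|a|}$ for all real $a$. Therefore
$$\mathbb E\exp\big(-2y_iy_jN_jN_j'/m\big)\le1+\frac4{m^2}\big(\mathbb E[N_j^2e^{N_j}]\big)^2\le1+4C_2^2\,4^{-\ell}.$$
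If $C_1^2\ge8C_2^2$, Markov's inequality yields
$$\Pr[y_iF_W(z)\le0]\le\exp\big(-m+4C_2^2\,n4^{-\ell}\big)\le e^{-m/2}.$$
A union bound over the $ne^{o(m)}$ choices shows that the sign of $F_W$ fits the task robustly with probability $1-o(1)$.

**Cost with gates.** Each of the two gates controls $V=m2^\ell=O(m^2+\sqrt{nm})$ channels and costs $O(V\ell)$. Only $m^2$ entries of $W$ connect active channels. Since $n\ge I^3$, the total cost is $O(V\ell)=\widetilde O(\sqrt{nI})$. The gate width is $D=O(IL^7)$, and all parameters are admissible integers.

**Cost without gates.** Compute every entry of $p$ and $q$ with step units. We have $|(W^\top p)_a|\le mn$, and exactly $m$ entries of $q$ equal one. Hence
$$F_W=\sum_{a=1}^V\mathrm{ReLU}\big((W^\top p)_a+mn(2q_a-1)\big)-m^2n .$$
This is an admissible network without gates, of cost $O(V^2)=O(m^4+nm)=\widetilde O(nI)$. ∎
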